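# The Price of Slow Switching for Control Systems with Solvable Linear Approximations

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how robustly the system $\dot x=A_{\sigma(t)}x+f(x,t)$ can be stabilized by a slow switching signal $\sigma$. The real $n\times n$ matrices $A_1,\dots,A_N$ have norm at most $1$, generate a solvable Lie algebra, and have a convex combination whose eigenvalues have real parts at most $-\eta$. Here $n,N\ge2$ and $0<\eta\le1/64$. By a theorem of Dai, suitable signals tolerate every perturbation with $\|f(x,t)\|\le\delta\|x\|$, for some $\delta>0$. We consider the best $\delta$ that can be guaranteed for all such families when the signal switches at most $1/h$ times per unit time on average. We prove that, up to absolute constant factors,
$$\log\frac1\delta\asymp n\log\frac1\eta+nh\sqrt\nu,\qquad \nu=\min\{N,n,\eta^{-2}\}.$$
The obstruction is a positive system with one constant rank-one perturbation that defeats every such signal, including those produced by feedback. For a minimum dwell time $h$ we prove bounds with an additional factor, which can be unbounded. These match up to constants if $\eta\ge n^{-1/2}$ or if $\nu\le n^{1-\varepsilon}$ for a fixed $\varepsilon>0$. In all cases they differ by a factor $O(\sqrt{\log n})$.

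**Key words.** Switched system, solvable Lie algebra, stability margin, switching frequency, dwell time, vector balancing

**AMS subject classifications.** 93C30, 93D09, 93D15, 34D10

## 1. Introduction

Equip $\mathbb R^n$ with the Euclidean norm and matrices with the induced norm. We consider the switched control system
$$\dot x(t)=A_{\sigma(t)}x(t)+B_{\sigma(t)}(x(t))u(t),\qquad \|B_j(x)\|\le\|x\|.\tag{1.1}$$
The signal $\sigma\colon(0,\infty)\to\{1,\dots,N\}$ is piecewise constant and left-continuous, with finitely many switches in each bounded interval. The exponent of a trajectory is $\chi^+(x)=\limsup_{t\to\infty}t^{-1}\log\|x(t)\|$.

Let $\mathfrak S(n,N,\eta)$ consist of the indexed families $\mathcal A=\{A_j\}$ of at most $N$ real $n\times n$ matrices such that $\|A_j\|\le1$, the complex Lie algebra generated by $\mathcal A$ is solvable, and, for some probability vector $\alpha$,
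$$\text{all eigenvalues of }\ \textstyle\sum_j\alpha_jA_j\ \text{ have real part at most }-\eta.\tag{$\star$}$$
The bound $\|A_j\|\le1$ only fixes the unit of time.

Under $(\star)$ alone, sufficiently fast periodic switching stabilizes the linear part [22]. Dai [5, Question 1.1] asked whether (1.1) can be stabilized with a low switching frequency, and gave a positive answer in the solvable case. His signals are constant on unit intervals, and they tolerate all inputs with $\|u(t)\|\le\delta$. The constant $\delta>0$ is obtained through an ergodic theorem and is not explicit. Our purpose is to find how large it can be made by any choice of slow signal.

Define the *margin* $\delta(\mathcal A,\sigma)$ as the supremum of the numbers $L\ge0$ such that $\chi^+(x)<0$ for every locally absolutely continuous $x$ with
$$\|\dot x(t)-A_{\sigma(t)}x(t)\|\le L\|x(t)\|\quad\text{for a.e. }t>0.\tag{1.2}$$
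We put $\sup\emptyset=0$. For $h>0$ we use three classes of signals, $\mathcal G_h\subset\mathcal D_h\subset\mathcal F_h$.

- Signals in $\mathcal G_h$ switch only at multiples of $h$. The signals of [5] form $\mathcal G_1$.
- Signals in $\mathcal D_h$ have minimum dwell time $h$: each maximal interval of constancy has length at least $h$.
- Signals in $\mathcal F_h$ have frequency at most $1/h$: $\limsup_{T\to\infty}T^{-1}\#\{\text{switches in }(0,T]\}\le1/h$.

**Question 1.1.** *What margin can be guaranteed for every $\mathcal A\in\mathfrak S(n,N,\eta)$, if the signal may be designed for $\mathcal A$ but must lie in $\mathcal F_h$, or in $\mathcal D_h$?*

Throughout, $c$ and $C$ are positive absolute constants that may change from line to line, and
$$\nu=\min\{N,n,\eta^{-2}\},\qquad k=\lfloor n/2\rfloor .$$
Our main result answers the question for $\mathcal F_h$, up to a constant factor in the exponent.

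**Theorem 1.2.** *Let $n,N\ge2$, $0<\eta\le1/64$ and $h>0$, and put*
$$\Gamma=n\log(1/\eta)+nh\sqrt\nu .$$

**(1)** *Every $\mathcal A\in\mathfrak S(n,N,\eta)$ has a signal $\sigma\in\mathcal F_h$ with $\delta(\mathcal A,\sigma)\ge e^{-C\Gamma}$.*

**(2)** *There are a family $\mathcal A\in\mathfrak S(n,N,\eta)$ of lower bidiagonal matrices, satisfying $(\star)$ with positive weights, and a number $0<L\le e^{-c\Gamma}$ with the following property. For every $\sigma\in\mathcal F_h$ and every initial state with positive coordinates, the solution of*
$$\dot x=A_{\sigma(t)}x+L\,x_{2k}\,e_1\tag{1.3}$$
*has $\chi^+(x)>0$. In particular $\delta(\mathcal A,\sigma)\le e^{-c\Gamma}$ for all $\sigma\in\mathcal F_h$.*

Under a minimum dwell time, a mode of small weight can be used only rarely. Oscillations on different time scales can then accumulate, and the answer changes.

**Theorem 1.3.** *For the same parameters, put*
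$$\Lambda_-=\min\Big\{\nu,\ \log\frac{e}{\nu\eta^2},\ \log\frac{en}{\nu}\Big\},\qquad \Lambda_+=\min\Big\{\nu,\ \log\frac{e}{\nu\eta^2},\ \log(en)\Big\},$$
*and $\Gamma_\pm=n\log(1/\eta)+nh\sqrt{\nu\Lambda_\pm}$. With $\mathcal D_h$ in place of $\mathcal F_h$, statement (1) of Theorem 1.2 holds with $\Gamma_+$, and statement (2) holds with $\Gamma_-$.*

If $\eta\ge n^{-1/2}$, then $\Lambda_-=\Lambda_+$. If $\nu\le n^{1-\varepsilon}$, then $\Lambda_-\ge\varepsilon\Lambda_+$. Outside these ranges a gap can remain, of order at most $\sqrt{\log n}$, and we do not close it.

**Remark 1.4.** Take $h=1$, $N=n\ge4096$ and $\eta=n^{-1/2}$. By Theorem 2.1 below, the averaged system tolerates perturbations of size $e^{-Cn\log n}$. Nevertheless, the constant $\delta$ in [5, Theorem 1.2(2)] cannot in general exceed $e^{-cn^{3/2}}$, even if only one stabilizing signal is required. The value $e^{-Cn^{3/2}}$ is attained in Dai's class $\mathcal G_1$, by Proposition 3.3.

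**Remark 1.5.** Equation (1.3) is (1.1) with $B_j(x)=x_{2k}e_1$ and $u\equiv L$. The perturbation does not depend on the signal. Thus statement (2) also applies to state feedback and to randomized switching, provided that the resulting signal is slow.

**Remark 1.6.** The class $\mathcal F_h$ contains all signals with average dwell time $h$ in the sense of [9], and the signals constructed for Theorem 1.2 are of this kind. For $N=\lfloor\sqrt n\rfloor$, $\eta=n^{-1/2}$ and $h\ge1$, the optimal exponent has order $hn^{5/4}$ under average dwell time. Under minimum dwell time it has order $hn^{5/4}\sqrt{\log n}$.

We now compare these statements with earlier work. For Hurwitz modes under arbitrary switching, solvability implies stability [15], and the robustness of this criterion is studied in [1]. Here all modes may be unstable. For a given signal, Dai, Huang and Xiao [6, Theorem 3.1] obtain a sufficient margin. In the diagonal case it is explicit, and it is exponentially small in the length of an averaging block. We know of no earlier sharp converse that covers all slow signals.

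Rounding methods in mixed-integer control [20, 24] bound the error in the time spent in each mode. Inserting an error $O(h)$ per mode into Theorem 2.1 gives the term $nh\min\{N,n\}$, where Theorem 1.2 has $nh\sqrt\nu$. The Steinitz lemma [8] gives $n^2h$. The sharper rearrangement bounds in [2, 7] depend on the length of the sequence. The Euclidean bound in [19] controls a norm of the partial sums at each time, whereas we need the sum over coordinates of their separate suprema in time.

The functional that governs our problem is a centered form of the makespan of a permutation flow shop. Vector rearrangement and random orders were used for that makespan in [3] and [18]. Other borrowed ideas are credited where they occur.

Section 2 bounds the margin by this functional. Section 3 designs signals for which it is small and proves statement (1) of both theorems. Section 4 constructs the positive systems (1.3). Section 5 shows that slow switching cannot stabilize them and proves statement (2).

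We leave the following question open.

**Question 1.7.** *Does statement (1) of Theorem 1.3 hold with $\Gamma_-$ for all values of the parameters?*

## 2. Transition matrices of triangular equations

Fix $\mathcal A\in\mathfrak S(n,N,\eta)$, with $\alpha$ as in $(\star)$. By Lie's theorem [10], a solvable Lie algebra of complex matrices preserves a complete flag. Hence there is an orthonormal basis of $\mathbb C^n$ in which every $A_j=[a_j^{il}]$ is lower triangular. In this basis $|a_j^{il}|\le1$. Put
$$\bar a_i=\sum_j\alpha_j\operatorname{Re}a_j^{ii},\qquad v_{j,i}=\tfrac12\big(\operatorname{Re}a_j^{ii}-\bar a_i\big).$$
Then $\bar a_i\le-\eta$, and the vectors $v_j=(v_{j,i})_{i=1}^n$ satisfy
$$v_j\in[-1,1]^n,\qquad \sum_j\alpha_jv_j=0.\tag{2.1}$$
For a signal $\sigma$, let $S(t)=\int_0^tv_{\sigma(s)}\,ds$. We define its *excess* by
$$\mathcal E(\sigma)=\sup_{0\le t_0\le\dots\le t_n}\Big\{\sum_{i=1}^n\big[S_i(t_i)-S_i(t_{i-1})\big]-\frac\eta4(t_n-t_0)\Big\}.\tag{2.2}$$
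The definition gives
$$\mathcal E(\sigma(\cdot/h))=h\,\mathcal E(\sigma),\qquad \mathcal E(\sigma)\le2\sum_{i=1}^n\sup_t|S_i(t)|.\tag{2.3}$$

**Theorem 2.1.** *For every signal, $\delta(\mathcal A,\sigma)\ge(1+4/\eta)^{-n}e^{-2\mathcal E(\sigma)}$.*

*Proof.* We may assume that $\mathcal E=\mathcal E(\sigma)$ is finite. Let $\Phi(t,s)$ be the transition matrix of $\dot x=A_{\sigma(t)}x$, with $t\ge s$. By repeated variation of constants, its $(i,l)$ entry is the sum, over chains $l=i_0<\dots<i_p=i$, of
$$\int_{s\le u_1\le\dots\le u_p\le t}\ \prod_{q=1}^pa_{\sigma(u_q)}^{i_qi_{q-1}}\ \exp\Big(\sum_{q=0}^p\int_{u_q}^{u_{q+1}}a_{\sigma(\tau)}^{i_qi_q}\,d\tau\Big)\,du,$$
where $u_0=s$ and $u_{p+1}=t$.

Apply (2.2), giving intervals of length zero to the indices outside the chain. The real part of the exponent is at most
$$-\eta(t-s)+2\Big(\mathcal E+\frac\eta4(t-s)\Big)=2\mathcal E-\frac\eta2(t-s).$$
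The domain of integration has volume $(t-s)^p/p!\le(4/\eta)^pe^{\eta(t-s)/4}$. Altogether there are $\binom n{p+1}$ chains with $p$ steps. Summing the moduli of all entries gives
$$\|\Phi(t,s)\|\le Ke^{-\eta(t-s)/4},\qquad K=\frac\eta4\Big(1+\frac4\eta\Big)^ne^{2\mathcal E}.$$
If $x$ satisfies (1.2), variation of constants and Gronwall's inequality give $\|x(t)\|\le Ke^{(KL-\eta/4)t}\|x(0)\|$. Thus $\delta(\mathcal A,\sigma)\ge\eta/(4K)$. ∎

## 3. Design of robust switching signals

In this section we use only (2.1). By (2.3) we may take $h=1$. By Carathéodory's theorem we may discard modes and change the weights so that (2.1) holds with
$$d\le\min\{N,n+1\}$$
modes, all of positive weight.

### 3.1. Preliminaries

We use two standard inequalities.

**(P1)** (McDiarmid [17].) Let $X$ be a function of independent variables, and suppose that changing the $a$th variable changes $X$ by at most $b_a$. Then $\mathbb Ee^{\lambda(X-\mathbb EX)}\le\exp(\lambda^2\sum_ab_a^2/8)$ for all real $\lambda$. Consequently, any $P$ such functions with $\sum_a b_a^2\le B$ satisfy $\mathbb E\max_q|X_q-\mathbb EX_q|\le\sqrt{B\log(2P)/2}$.

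**(P2)** (Doob.) For independent centered variables of total variance $B$, the expected maximum modulus of the partial sums is at most $2\sqrt B$.

**Lemma 3.1.** *Give real numbers $u_1,\dots,u_m$ independent uniform marks $U_a\in[0,1]$, and put*
$$R=\sup_{0\le s\le1}\Big|\sum_au_a\big(\mathbf 1\{U_a\le s\}-s\big)\Big|.$$
*Then $\mathbb ER\le4(\sum_au_a^2)^{1/2}$, and changing $U_a$ changes $R$ by at most $|u_a|$. If the numbers are added to $b_0$ in the order of their marks, ending at $b_1$, then every partial sum has modulus at most $\max\{|b_0|,|b_1|\}+R$.*

*Proof.* Symmetrization with independent signs $\epsilon_a$ gives $\mathbb ER\le2\mathbb E\sup_s|\sum_a\epsilon_au_a\mathbf 1\{U_a\le s\}|$. Condition on the marks and apply (P2). The second assertion follows from the definition of $R$. Finally, each partial sum is within $R$ of some $(1-s)b_0+sb_1$. ∎

### 3.2. Two elementary designs

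Let
$$y_j(t)=\int_0^t\mathbf 1\{\sigma(s)=j\}\,ds-\alpha_jt\tag{3.1}$$
be the error in the time spent in mode $j$. Then $\sum_jy_j=0$ and $S=\sum_jy_jv_j$.

**Proposition 3.2.** *(a) Some periodic $\sigma\in\mathcal F_1$ has $\mathcal E(\sigma)\le16n\sqrt{2d}$. (b) Some $\sigma\in\mathcal G_1$ has $\mathcal E(\sigma)\le4nd$.*

*Proof.* (a) Allot time $2d\alpha_j$ to mode $j$ and cut it into $\lceil d\alpha_j\rceil$ equal pieces. There are at most $2d$ pieces. Each has length at most $2$, and their total length is $2d$. Order them by random marks and repeat this order periodically.

The resulting signal lies in $\mathcal F_1$, and $S(2d)=0$. Lemma 3.1 gives $\mathbb E\sup_t|S_i(t)|\le8\sqrt{2d}$ for each $i$. Sum over $i$ and use (2.3).

(b) We use sum-up rounding [20]. At each integer time, choose a mode with $y_j\le0$ and keep it for one unit of time. Then $y_j(t)\le1$ for all $j$ and $t$. Since $\sum_jy_j=0$, we get $|S_i|\le\sum_j|y_j|\le2d$. ∎

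### 3.3. A design that uses the decay rate

**Proposition 3.3.** *Some $\sigma\in\mathcal G_1$ has*
$$\mathcal E(\sigma)\le Cn\sqrt{\nu\log\frac e{\nu\eta^2}}.$$

*Proof.* Put $T=\lceil784\sqrt\nu/\eta\rceil$ and $m=\min\{d,T\}$. If $\nu=\eta^{-2}$, then $m\le T=\lceil784\nu\rceil$. Otherwise $m\le d\le2\nu$. In both cases
$$m\le785\nu,\qquad 7\sqrt m/T\le\eta/4.\tag{3.2}$$

*Step 1: a periodic word with blanks.* Take $k_j=\lfloor T\alpha_j\rfloor$ copies of each letter $j$. Add $k_*=T-\sum_jk_j\le m$ copies of a blank letter $*$. If $k_*>0$, define
$$\rho_j=(T\alpha_j-k_j)/k_*,\qquad v_*=\sum_j\rho_jv_j.$$
Then $\rho$ is a probability vector. The vectors of the $T$ letters sum to zero, and at most $m+1$ different letters occur.

We distribute the letters among $P=\lceil T/\nu\rceil\le786/(\eta\sqrt\nu)$ consecutive segments. For each letter $j$ that occurs, including $*$, choose an independent uniform $\theta_j\in[0,1)$. Put $\lfloor qk_j/P+\theta_j\rfloor$ copies of $j$ in the first $q$ segments, for $0\le q\le P$. Each segment then contains at most $T/P+m+1\le C\nu$ letters.

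The number $\lfloor qk_j/P+\theta_j\rfloor$ has mean $qk_j/P$ and takes at most two consecutive values. Hence, at the end of each segment, coordinate $i$ of the partial sum has mean zero. It satisfies (P1) with $B=m+1$.

Order each segment by independent random marks. Apply (P1) to the ends of the segments. Conditionally on the $\theta_j$, apply Lemma 3.1 and (P1) within the segments. For each $i$, the expected maximum modulus of coordinate $i$ of the partial sums is at most $C\sqrt{\nu\log(2P)}$.

We can therefore fix a word whose periodic repetition, with one unit of time per letter, has a sum path $S^0$ satisfying
$$\sum_i\sup_t|S^0_i(t)|\le Cn\sqrt{\nu\log\frac e{\nu\eta^2}}.\tag{3.3}$$
If $k_*=0$, the proof is complete.

*Step 2: filling one period at random.* Once the blanks are replaced by modes, we have $S=S^0+S^1$. The derivative of $S^1$ is $v_j-v_*$ on a blank filled by $j$, and is zero elsewhere. For $q\ge0$ and $1\le l\le i\le n$, put
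$$w^q_{li}=\max_{qT\le t_{l-1}\le\dots\le t_i\le(q+1)T}\ \sum_{a=l}^i\big[S^1_a(t_a)-S^1_a(t_{a-1})\big].$$
This number depends only on the filling of period $q$.

Fill the blanks of that period independently with law $\rho$. By (P2), $\mathbb Ew^q_{li}\le4(i-l+1)\sqrt m$. The intervals $[t_{a-1},t_a]$ do not overlap, so changing one letter changes $w^q_{li}$ by at most $2$. With $\lambda=m^{-1/2}$, (P1) gives
$$\mathbb Ee^{\lambda w^q_{li}}\le e^{5(i-l+1)}.\tag{3.4}$$

*Step 3: filling all periods.* Define $H_i(0)=0$ and
$$H_i(q+1)=\max\Big\{0,\ \max_{l\le i}\big(H_l(q)+w^q_{li}\big)-7\sqrt m\Big\},\qquad \Psi(q)=\sum_{i=1}^ne^{\lambda H_i(q)-6i}.$$
Suppose that the earlier periods have been filled and that $\Psi(q)\le1$. This holds for $q=0$. For a random filling of period $q$, (3.4) gives
$$\mathbb E\Psi(q+1)\le\sum_{i\ge1}e^{-6i}+e^{-7}\Psi(q)\sum_{a\ge0}e^{5(a+1)-6a}\le\frac12+2e^{-2}<1.$$
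So some filling has $\Psi(q+1)\le1$. By induction we obtain a signal with $H_n(q)\le6n\sqrt m$ for all $q$.

Now take $t_0\le\dots\le t_n$. These times are covered by $p\le(t_n-t_0)/T+2$ consecutive periods. Cut the intervals $[t_{i-1},t_i]$ at the period boundaries. The sum of the increments of the $S^1_i$ is then at most $\sum_qw^q_{l_ql_{q+1}}$, for a nondecreasing sequence $(l_q)$ that starts at $1$ and ends at $n$.

Since $w^q_{li}\le H_i(q+1)-H_l(q)+7\sqrt m$, telescoping and (3.2) give
$$\sum_i\big[S^1_i(t_i)-S^1_i(t_{i-1})\big]\le(6n+7p)\sqrt m\le(6n+14)\sqrt m+\frac\eta4(t_n-t_0).$$
Together with (3.3), this proves the proposition. ∎

### 3.4. A dwell-time design that is uniform in the weights

The next bound does not deteriorate as $\eta$ or the weights tend to zero. It uses the hyperbolic cosine potential from Spencer's balancing games [21].

**Proposition 3.4.** *Some periodic $\sigma\in\mathcal D_1$ has $\mathcal E(\sigma)\le4n\sqrt{5d\log(2n)}$.*

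*Proof.* Choose $T$ with $T\alpha_j\ge1$ for all $j$. Write $T\alpha_j=2^{\kappa_j}\tau_j$, with an integer $\kappa_j\ge0$ and $1\le\tau_j<2$. Consider the zero-sum multiset containing $2^{\kappa_j}$ copies of $\tau_jv_j\in[-2,2]^n$, each labelled $j$. Any ordering of it defines a periodic signal in $\mathcal D_1$. By (2.3), it suffices to keep the partial sums at most $2\sqrt{5d\log(2n)}$ in the maximum norm.

Fix $\lambda>0$ and put $V(x)=\sum_i\cosh(\lambda x_i)$. We construct the order by recursive subdivision. A *node* is a nonempty multiset whose nonzero multiplicities are powers of two, together with endpoints $a,b$ such that $b-a$ is its sum. Its *value* is $\max\{V(a),V(b)\}$. The root has $a=b=0$ and value $n$.

A *single* is a label of multiplicity one. Nodes with one element are leaves. Every other node is split into smaller consecutive nodes by one of three rules.

*(i) No single.* Split the node into two identical halves. The new endpoint is $(a+b)/2$. By convexity, the value does not increase.

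*(ii) Exactly one single, with vector $u$.* Let $p\ge2$ be the least multiplicity of the other labels. Divide the other elements into $p$ identical cells. We shall add $u$ to one cell. Put
$$x^-(s)=a+s(b-a-u),\qquad x^+(s)=x^-(s)+u,\qquad M=e^{\lambda^2/2}\max\{V(a),V(b)\}.$$
The random point that equals $x^+(s)$ with probability $s$, and $x^-(s)$ otherwise, has mean $(1-s)a+sb$. By (P1) and convexity, the expectation of $V$ at this point is at most $M$. So for each $s\in[0,1]$, one of the numbers $V(x^\pm(s))$ is at most $M$.

Since $x^-(0)=a$, there is a largest $q\in\{0,\dots,p-1\}$ with $V(x^-(q/p))\le M$. Then $V(x^+((q+1)/p))\le M$, either by maximality or because $x^+(1)=b$. Add $u$ to cell $q+1$.

The cell endpoints are $x^-(q'/p)$ for $q'\le q$ and $x^+(q'/p)$ for $q'>q$. They lie on the segments from $a$ to $x^-(q/p)$ and from $x^+((q+1)/p)$ to $b$. By convexity, every child has value at most $M$.

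*(iii) There are $m\ge2$ singles.* Halve all other multiplicities. Arrange the singles in pairs $(u,u')$, using a dummy $u'=0$ in the last pair if $m$ is odd. Send the two members of each pair to opposite children, independently at random. The new endpoint is
$$\frac{a+b}2+\sum\pm\frac{u-u'}2 .$$
By (P1) and convexity, some choice of signs increases the value by a factor at most $e^{2\lambda^2\lceil m/2\rceil}\le e^{4\lambda^2\lfloor m/2\rfloor}$. Each child has at least $\lfloor m/2\rfloor$ fewer labels than its parent.

Follow any branch from the root. Rule (iii) contributes a total factor at most $e^{4\lambda^2d}$. After rule (ii), the child either has fewer labels or has at least two singles. In the latter case the next split lowers the number of labels. Thus rule (ii) occurs at most $d$ times along the branch.

Every partial sum $x$ therefore satisfies $V(x)\le ne^{5\lambda^2d}$, and so $\|x\|_\infty\le\lambda^{-1}\log(2n)+5\lambda d$. Take $\lambda=\sqrt{\log(2n)/(5d)}$. ∎

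### 3.5. Proof of statement (1) of Theorems 1.2 and 1.3

By Theorem 2.1 and (2.3), it is enough to find a signal in $\mathcal F_1$ with excess at most $Cn\sqrt\nu$, and one in $\mathcal D_1$ with excess at most $Cn\sqrt{\nu\Lambda_+}$.

If $\nu=\eta^{-2}$, Proposition 3.3 provides both. Otherwise $d\le2\nu$, and Proposition 3.2(a) provides the first signal. For the second, take the best of Propositions 3.2(b), 3.3 and 3.4. These correspond to the three terms of $\Lambda_+$. ∎

## 4. Positive systems that amplify switching errors

### 4.1. The construction

From now on, $d\le N$ and the positive probability vector $\alpha\in\mathbb R^d$ are ours to choose. Given test vectors $\xi^1,\dots,\xi^k\in[-1,1]^d$, put $b_j^p=\xi^p_j-\alpha\cdot\xi^p$ and
$$A_j=-\eta I+\tfrac14J+\tfrac18\operatorname{diag}\big(b_j^1,-b_j^1,\dots,b_j^k,-b_j^k\big),\qquad 1\le j\le d.\tag{4.1}$$
Here $Je_i=e_{i+1}$ for $i<n$ and $Je_n=0$. If $n$ is odd, the diagonal matrix has a final entry $0$.

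The matrices are lower triangular, have norm at most $\eta+\frac14+\frac14\le1$, and satisfy $\sum_j\alpha_jA_j=-\eta I+J/4$. So the family lies in $\mathfrak S(n,N,\eta)$.

For a signal $\sigma$, define $y$ by (3.1). The *gain* of $\xi\in[-1,1]^d$ on a window $I=[a,a+W]$ is
$$G_I(\xi)=\max_{t\in I}\ \xi\cdot\big(2y(t)-y(a)-y(a+W)\big).$$
The function $\xi\cdot y$ is $2$-Lipschitz. Writing $\operatorname{osc}$ for maximum minus minimum, we have
$$\big|\xi\cdot(y(a+W)-y(a))\big|\le G_I(\xi)\le2W,\qquad G_I(\xi)+G_I(-\xi)=2\operatorname{osc}_I(\xi\cdot y).\tag{4.2}$$

**Proposition 4.1.** *Let $\mathcal C$ be a nonempty class of signals, let $W>0$, and put $I_q=[qW,(q+1)W]$. Suppose that, for some $\alpha$, some test vectors and some $g\ge32\eta W$,*
$$\liminf_{Q\to\infty}\frac1{Qk}\sum_{q=0}^{Q-1}\sum_{p=1}^kG_{I_q}(\xi^p)\ge g\qquad\text{for all }\sigma\in\mathcal C.\tag{4.3}$$
*Then there are a family of the form (4.1) and a number $L>0$ with*
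$$\log(1/L)\ge c\big(n\log(1/\eta)+ng\big)$$
*such that, for all $\sigma\in\mathcal C$, every solution of (1.3) with positive initial coordinates has $\chi^+>0$.*

*Proof.* We give two constructions and use the one with the smaller $L$.

First replace all test vectors by zero and take $L=(4\eta)^{2k}$. The first $2k$ coordinates solve an autonomous cyclic system. Its matrix has the eigenvalue $(4^{1/(2k)}-1)\eta>0$, with a positive left eigenvector. So every positive solution grows exponentially. Since $\eta\le1/64$,
$$\log(1/L)=2k\log\frac1{4\eta}\ge\frac49\,n\log\frac1\eta .$$
This proves the proposition if $g<224$.

Suppose now that $g\ge224$. Then $W\ge112$ by (4.2). Use the given test vectors and take $L=e^{-kg/32}$. Since $k\ge n/3$, it remains only to prove growth.

The off-diagonal entries of the system are nonnegative, and its diagonal entries are at least $-1$. Positive solutions therefore stay positive, and each coordinate grows at least at the rate given by its diagonal entry. Variation of constants also gives
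$$x_{i+1}(t+1)\ge\frac{x_i(t)}{4e}\quad(i<2k),\qquad x_1(t+1)\ge\frac{L\,x_{2k}(t)}e.\tag{4.4}$$

Fix a window $I=[a,a+W]$ and an index $p<k$, and put $Y=\xi^p\cdot y$. Let $t\in[a,a+W-2]$. Follow coordinate $2p-1$ on $[a,t]$ and coordinate $2p$ on $[t+1,a+W-1]$. Use (4.4) on the two remaining unit intervals. This gives
$$\log\frac{x_{2p+1}(a+W)}{x_{2p-1}(a)}\ge\frac{Y(t)-Y(a)-Y(a+W-1)+Y(t+1)}8-\eta W-2\log(4e).$$
Choose $t$ within distance $2$ of a maximum point of $Y$ on $I$. As $Y$ is $2$-Lipschitz, the numerator on the right is at least $G_I(\xi^p)-12$. The right side is then at least $G_I(\xi^p)/8-\eta W-7$. For $p=k$, the same estimate holds with $x_1$ in place of $x_{2p+1}$ and with the additional term $\log L$.

Add these $k$ inequalities. The function $X=\sum_{p=1}^k\log x_{2p-1}$ satisfies
$$X(a+W)-X(a)\ge\frac18\sum_{p=1}^kG_I(\xi^p)-k(\eta W+7)+\log L.\tag{4.5}$$
By (4.3),
$$\liminf_{Q\to\infty}\frac{X(QW)}Q\ge kg\Big(\frac18-\frac1{32}-\frac1{32}-\frac1{32}\Big)>0.$$
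Since $\log\|x\|\ge X/k$, we obtain $\chi^+(x)>0$. ∎

Products of coordinates are a familiar certificate of growth for positive systems; see, for instance, [16, Example 3.10]. In (4.5), all $k$ test vectors contribute in every window, while the small factor $L$ is paid only once.

### 4.2. Test vectors that work for all signals

The matrices must be fixed before the signal is chosen. We therefore need one list of test vectors that detects the errors of every signal. The next lemma is in the spirit of Kashin's embedding theorem [11], and its proof follows the small-ball method [12]. We use three known facts. Below, $\xi$ denotes a uniform random element of $\{-1,1\}^d$.

**(K)** For vectors $z_j$ in a normed space, $\mathbb E\|\sum_j\xi_jz_j\|^2\le2(\mathbb E\|\sum_j\xi_jz_j\|)^2$; see [13]. In particular, for $z,z'\in\mathbb R^d$,
$$\mathbb E\max\{\xi\cdot z,\ \xi\cdot z'\}=\tfrac12\mathbb E|\xi\cdot(z-z')|\ge\frac{\|z-z'\|}{2\sqrt2}.\tag{4.6}$$

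**(VC1)** For a class of events of Vapnik–Chervonenkis dimension at most $D$ and $m$ independent samples, the expected supremum of the absolute difference between empirical and true probability is at most $C\sqrt{D/m}$; see [23, Section 8.3].

**(VC2)** Unions of $s$ half-spaces in $\mathbb R^d$ form a class of VC dimension at most $2(d+1)s\log_2(3s)$; see [4, Lemma 3.2.3].

**Lemma 4.2.** *There is an absolute constant $C_1$ with the following property. Let $r\ge1$ be an integer and let $n\ge C_1d\,4^r$. Then there are test vectors such that, for every signal, every window $I$ and every nonempty $F\subset I$ with at most $2^r$ points,*
$$\frac1k\sum_{p=1}^kG_I(\xi^p)\ge\frac1{48}\,\mathbb E\max_{t\in F}\xi\cdot y(t).$$

*Proof.* For a nonempty $Z\subset\mathbb R^d$ with at most $2^r$ points, put $\|\xi\|_Z=\max_{z\in Z}|\xi\cdot z|$. By (K) and the Paley–Zygmund inequality, the event
$$\big\{\|\xi\|_Z\ge\tfrac12\mathbb E\|\xi\|_Z\big\}$$
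has probability at least $1/8$. It is a union of at most $2^{r+1}$ half-spaces. By (VC2), these events form a class of VC dimension at most $Cd\,4^r$.

Let $m=\lfloor k/2\rfloor$. If $C_1$ is large, (VC1) provides sign vectors $\xi^1,\dots,\xi^m$ such that each of these events contains at least $m/16$ of them. Thus, for all $Z$ simultaneously,
$$\sum_{p=1}^m\|\xi^p\|_Z\ge\frac m{32}\,\mathbb E\|\xi\|_Z .$$
Take these vectors, their negatives and, if $k$ is odd, the zero vector as test vectors.

Given $F$, fix $t_*\in F$ and put $Z=\{y(t)-y(t_*):t\in F\}$. Then $\operatorname{osc}_I(\xi^p\cdot y)\ge\|\xi^p\|_Z$ and $\mathbb E\|\xi\|_Z\ge\mathbb E\max_{t\in F}\xi\cdot y(t)$. The lemma follows from (4.2) and $2m\ge2k/3$. ∎

## 5. Limits of robustness under slow switching

It remains to show that every slow signal has a large gain.

### 5.1. Proof of statement (2) of Theorem 1.2

Take $d\ge2$ modes of weight $1/d$, and let $W=dh/8$. Fix $\sigma\in\mathcal F_h$. Call a window $I_q$ *quiet* if its interior contains fewer than $d/4$ switches. The upper limit of the mean number of switches per window is at most $d/8$. Hence the quiet windows have lower density at least $1/2$.

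A quiet window uses at most $\lceil d/4\rceil\le d/2$ modes. For each unused mode, $y_j$ decreases by $W/d=h/8$ across the window. So the increment $z$ of $y$ across a quiet window satisfies
$$\|z\|\ge\frac h8\sqrt{d/2}.\tag{5.1}$$

Let $c_0=\min\{(4C_1)^{-1},12288^{-2}\}$. Suppose first that $c_0\nu\ge2$, and take $d=\lfloor c_0\nu\rfloor$. Then $d\le N$ and $n\ge4C_1d$. Apply Lemma 4.2 with $r=1$, taking for $F$ the two endpoints of a quiet window. Gains are nonnegative on the other windows. By (4.6) and (5.1), condition (4.3) holds with
$$g=\frac12\cdot\frac1{48}\cdot\frac{h\sqrt d}{32}=\frac{h\sqrt d}{3072}.$$
Since $\eta\sqrt d\le\sqrt{c_0}\le1/12288$, we have $g\ge4\eta dh=32\eta W$.

Suppose next that $c_0\nu<2$. Take $d=2$ and $\xi^p=(1,-1)$ for all $p$. A quiet window uses one mode, so its gain is at least $W$ by (4.2). Thus (4.3) holds with $g=W/2=h/8$. Again $g\ge32\eta W$, because $\eta\le1/64$.

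In both cases $g\ge ch\sqrt\nu$, and Proposition 4.1 completes the proof. ∎

### 5.2. Accumulation over time scales

For a minimum dwell time we use unequal weights. Let $r,m\ge1$ be integers and let $d=rm+1$. There are $r$ groups of $m$ modes, and each mode in group $l$ has weight $12^{-l}/m$. One further mode carries the remaining weight. Put $s_l=12^{l-1}mh$. Then
$$s_l\ge h,\qquad \alpha_js_l=h/12\quad\text{for }j\text{ in group }l.\tag{5.2}$$

The next proof uses the standard device of descending a binary tree, with fresh random signs at each level.

**Lemma 5.1.** *Let $\sigma\in\mathcal D_h$. Every window of length $6s_r$ contains a set $F$ of at most $2^r$ points such that*
$$\mathbb E\max_{t\in F}\xi\cdot y(t)\ge\frac{rh\sqrt m}{96}.$$

*Proof.* For each $a\ge0$ and $0\le l\le r$ we construct a random time $\tau_l(a)$, starting with $\tau_0(a)=a$. For $l\ge1$ it will lie in $[a,a+6s_l]$, take at most $2^l$ values, and depend only on the signs in groups $1,\dots,l$. It will also satisfy
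$$\mathbb E\sum_{j\text{ in groups }1,\dots,l}\xi_j\,y_j(\tau_l(a))\ge\frac{lh\sqrt m}{96}.\tag{5.3}$$

Suppose that $\tau_{l-1}$ has been constructed, and write $s=s_l$. For $q=0,\dots,5$, put
$$\tau^q=\tau_{l-1}(a+qs)\in\big[a+qs,\ a+(q+\tfrac12)s\big].$$
Let $\bar y^q\in\mathbb R^m$ have coordinates $\mathbb Ey_j(\tau^q)$, where $j$ runs through group $l$. For each such $j$ there are two possibilities.

- Mode $j$ is not used in $(a+2s,a+4s)$. Since $\tau^3-\tau^2\ge s/2$, (5.2) gives $\bar y^3_j-\bar y^2_j\le-h/24$.
- Mode $j$ is used in $(a+2s,a+4s)$. Since the dwell time is at least $h$ and $s\ge h$, it is used for time at least $h$ in $[a+s,a+5s]\subset[\tau^0,\tau^5]$. As $\tau^5-\tau^0\le6s$, (5.2) gives $\bar y^5_j-\bar y^0_j\ge h/2$.

One of these possibilities holds for at least $m/2$ modes. So one of the pairs $(q,q')=(2,3)$ and $(q,q')=(0,5)$ satisfies
$$\|\bar y^q-\bar y^{q'}\|\ge\frac h{24}\sqrt{m/2}.$$
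This pair is not random. Let $\zeta$ be the vector of signs of group $l$. Put $\tau_l(a)=\tau^q$ if $\zeta\cdot\bar y^q\ge\zeta\cdot\bar y^{q'}$, and $\tau_l(a)=\tau^{q'}$ otherwise.

The vector $\zeta$ is independent of the signs in the earlier groups. Conditionally on $\zeta$, those groups contribute at least $(l-1)h\sqrt m/96$ to (5.3), whichever choice is made. By (4.6), group $l$ contributes
$$\mathbb E\max\{\zeta\cdot\bar y^q,\ \zeta\cdot\bar y^{q'}\}\ge\frac{h\sqrt m}{96}.$$
This proves (5.3). The other required properties follow from the construction.

Let $F$ be the set of values of $\tau_r(a)$. The sign of the additional mode is independent of $\tau_r(a)$, so it contributes zero to $\mathbb E\,\xi\cdot y(\tau_r(a))$. The lemma follows from (5.3) with $l=r$. ∎

### 5.3. Proof of statement (2) of Theorem 1.3

Write $\Lambda=\Lambda_-$, and let $\Lambda_0\ge20$ be a large absolute constant. If $\Lambda\le\Lambda_0$, the statement follows from Theorem 1.2(2), because $\mathcal D_h\subset\mathcal F_h$.

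Otherwise take
$$r=\lfloor\Lambda/10\rfloor,\qquad m=\lfloor\nu/(2r)\rfloor .$$
Since $\Lambda\le\nu$, we have $m\ge5$ and $d=rm+1\le\nu\le N$. The other two terms in the definition of $\Lambda$ give $\nu/n\le e^{1-\Lambda}$ and $\eta\sqrt\nu\le e^{(1-\Lambda)/2}$. Also $4^r\le12^r\le e^{\Lambda/4}$. Therefore
$$\frac{d\,4^r}n\le e^{1-3\Lambda/4},\qquad 12^r\eta\sqrt m\le e^{1/2-\Lambda/4}.\tag{5.4}$$

For large $\Lambda_0$, the first inequality allows us to use Lemma 4.2. By Lemma 5.1, condition (4.3) then holds for $\mathcal D_h$ with
$$W=6s_r=\tfrac12\,12^rmh,\qquad g=\frac{rh\sqrt m}{48\cdot96}\ge ch\sqrt{\nu\Lambda}.$$
For large $\Lambda_0$, the second inequality in (5.4) gives $g\ge32\eta W$. Proposition 4.1 completes the proof. ∎

**Remark 5.2.** The examples also bear on the question in [5] of whether solvability can be omitted. If $h\sqrt\nu\ge C\log(1/\eta)$, then $L\le\eta^n$ in Theorem 1.2(2). The eigenvalues of the $\alpha$-average of the matrices $A_j+Le_1e_{2k}^{\mathsf T}$ lie within $(4^{1-2k}L)^{1/(2k)}\le\eta/2$ of $-\eta$. These matrices thus have a Hurwitz average, yet no signal in $\mathcal F_h$ stabilizes them. After they are multiplied by $h$, no signal in $\mathcal G_1$ does.

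It was already known that a stable average need not give stability under random switching [14]. Here the failure occurs for all slow signals, at distance at most $e^{-c\Gamma}$ from a solvable family before the rescaling.
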